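# Query complexity of Simple Clock Auctions with ordinary substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Simple Clock Auction against straightforward bidders with ordinary substitutes valuations, a constant bid is optimal. We ask how much of the opponents' valuation must be read to find the player's value as the price increments vanish. For every $n\ge1$ and every even $B\ge2$, we construct such auctions with $4n+3$ categories and fewer than $6B$ items per category, in which deciding whether the value is positive takes at least $B^n/6$ value and demand queries, even with randomization. As $n$ and $B$ grow, this is at least the power $1/4-o(1)$ of the size of the full valuation table. All opponents but one exchange items one for one. Without this exception, polynomially many queries suffice for integer data. These hard valuations are not strictly concave. For strictly concave valuations on three categories, we prove a lower bound linear in the supply. The same example shows that the Filippov price trajectory need not be unique, contrary to a theorem of Zeroual, Akian, Bechler, Chardy and Gaubert.

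## I. Introduction

### A. Context

A Simple Clock Auction (SCA) raises the price of each overdemanded category by a fixed increment, and stops when no excess demand remains. Zeroual, Akian, Bechler, Chardy and Gaubert [1] studied an informed player facing straightforward bidders, who always ask for their best bundle at the current price. They proved that a constant bid is optimal under the ordinary substitutes condition. They then passed to a continuous-time auction with a piecewise linear value function, and proposed it as the basis of an algorithm that does not depend on the increment.

The valuation table has exponential size in the number of categories. One would therefore like such an algorithm to read only a small part of it, as algorithms for equilibrium prices do. We show that this is impossible in general.

### B. Contributions

Our main result, Theorem 2, is an unconditional lower bound under ordinary substitutes. With $M=4n+3$ categories and at most $6B-3$ items in each, $B$ even, at least $B^n/6$ queries are needed to decide whether a single-minded player can make a profit. Reading the whole table takes at most $(6B)^M$ queries, so the query complexity is $B^{\Theta(M)}$. Nine items per category already give an exponential bound. The construction also yields a communication lower bound, value functions with exponentially many jumps along a segment (Corollary 3), and NP-hardness for explicitly listed opponents (Corollary 4).

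A single bidder is responsible. This bidder wants either one item of one category or two items of another. If all opponents exchange items one for one, the final price is $1$-Lipschitz in the starting price, and for integer data it can be found with polynomially many demand queries (Proposition 7).

The valuations of Theorem 2 do not satisfy the strict concavity assumption made in [1]. A second construction does. With three categories and at most $3K$ items in each, it requires $\Omega(K)$ queries, although all its numbers have $O(\log K)$ bits (Theorem 5).

The second construction also has two Filippov trajectories with the same starting price and different final prices (Proposition 6). Hence [1, Theorem 10] does not hold as stated. Our lower bounds apply to every Filippov trajectory, and to the discrete auction with small enough increments.

### C. Related work

Milgrom and Strulovici [2] separated ordinary (or weak) substitutes from strong substitutes. They showed that the weak condition makes tâtonnement monotone and leads their clock auctions to a pseudo-equilibrium. Baldwin and Klemperer [3] described both conditions through the normals of the indifference locus. Section II rests on these ideas and on the monotonicity argument of [1].

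Pseudo-equilibrium prices minimize a convex function. This underlies Ausubel's auction [4] and the polynomial algorithm of Paes Leme and Wong [5], which uses aggregate demand queries. An SCA stops only when a bundle that is actually demanded fits the supply, so it can run past a pseudo-equilibrium. Our constructions exploit this. Nisan and Segal [6] proved exponential communication bounds for efficient allocation, for classes of valuations that go beyond substitutes.

Finding the least fixed point of an arbitrary monotone map requires many queries, even in dimension one [7]. That argument does not apply directly here: our map must come from a valuation with small supplies, and a demand query reveals a subgradient of a convex function. We know of no earlier query lower bound for the SCA.

Several of our tools are borrowed. Hiding one dependent set in a uniform matroid is a classical oracle argument [8]. Iterated folds are a standard source of exponentially many linear pieces [9]. Our monotone encoding of folds is in the spirit of Berkowitz's treatment of slice functions [10], and our use of large and small lots resembles constraint logic [11]. Proposition 7 adapts the method of Chen, Li and Yannakakis [12], using the splitting property of tropical medians [13].

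### D. Notation

We write $[n]=\{1,\dots,n\}$ and $\#A$ for the size of a set $A$. The unit vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\mathbb 1$ denotes an indicator. Inequalities, infima and the maximum $\vee$ of vectors are taken coordinatewise. We set $\operatorname{sgn}0=0$.

## II. Clock auction and final prices

### A. Auction mechanism

We use the two-player model of [1]. There are $m_j$ items in category $j\in[M]$, and the set of bundles is $\mathcal M=\prod_j\{0,\dots,m_j\}$. The opponent has a nondecreasing valuation $v$ on $\mathcal M$ with $v(0)=0$. Its demand at a price $q\in\mathbb R^M_{\ge0}$ is
$$\mathcal D(q)=\arg\max_{d\in\mathcal M}\,\bigl(v(d)-\langle d,q\rangle\bigr).$$
The indifference locus $\mathcal T$ is the closed set where $\#\mathcal D(q)>1$. Outside $\mathcal T$, the demand is a single bundle and is locally constant.

Suppose that the player always bids $k\in\mathcal M$. For $q\notin\mathcal T$, let $\gamma_k(q)_j=\mathbb 1_{k_j+\mathcal D_j(q)>m_j}$. The discrete auction starts at $p$ and adds $\epsilon_j\gamma_k(q)_j$ to each price $q_j$ in each round. As in [1], the grid $G=\prod_j(p_j+\epsilon_j\mathbb Z_{\ge0})$ is required to avoid $\mathcal T$.

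A *Filippov trajectory* is an absolutely continuous solution on $[0,\infty)$ of
$$\dot\rho\in\Gamma_k(\rho),\qquad \rho(0)=p,$$
where $\Gamma_k(q)$ is the convex hull of the values that $\gamma_k$ takes arbitrarily near $q$. Such trajectories exist [1, Theorem 6].

### B. Valuations

**Definition 1.** The valuation $v$ is:

- *substitutes* (ordinary substitutes) if $\mathcal D_j(q')\ge\mathcal D_j(q)$ whenever $q,q'\notin\mathcal T$, $q'\ge q$ and $q'_j=q_j$;
- *strictly concave* if every bundle is the only demand at some positive price;
- *one-for-one* if $\mathcal T$ is contained in finitely many hyperplanes of the forms $q_i=a$ and $q_i-q_j=a$.

Strong substitutes valuations are one-for-one [3]. A *jump* is the difference between the demands on the two sides of a facet of $\mathcal T$. It is normal to that facet.

**Lemma 1.** (a) If every jump has at most one positive entry and at most one negative entry, then $v$ is substitutes. In particular, one-for-one valuations are substitutes.

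(b) Let $v$ be one-for-one and $q,q'\notin\mathcal T$, and put $q_0=q'_0=0$. If $j\in[M]$ satisfies $q_j-q'_j=\max_{0\le i\le M}(q_i-q'_i)$, then $\mathcal D_j(q')\ge\mathcal D_j(q)$.

*Proof.* Translate the segment from $q$ to $q'$ by a small generic positive vector. The demands at its ends are unchanged, and it meets $\mathcal T$ only by crossing facets transversally. Each jump $\Delta$ along it satisfies $\langle\Delta,q'-q\rangle<0$, since the new bundle overtakes the old one. It suffices to show that $\Delta_j\ge0$.

In (a), we have $q'\ge q$ and $q'_j=q_j$. So $\Delta$ has a negative entry at some $i\ne j$, and therefore $\Delta_j\ge0$.

In (b), if $\Delta_j<0$, then $\Delta$ is a positive multiple of some $e_i-e_j$, where $e_0=0$. This gives $\langle\Delta,q'-q\rangle\ge0$, a contradiction. ∎

We build the opponent from several straightforward bidders. Bidder $r$ has a valuation $u_r$ on a box $\mathcal M_r=\prod_j\{0,\dots,m_j^r\}$. Their *aggregate* is defined for the supply $m=\sum_r m^r$ by
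$$v(d)=\max\Bigl\{\sum_r u_r(d^r):\ d^r\in\mathcal M_r,\ \sum_r d^r=d\Bigr\}.$$
Its demand is the sum of the individual demands. Hence aggregation preserves the substitutes and one-for-one properties.

### C. Final prices

**Definition 2.** The *stopping set* of the bid $k$ is $S_k=\{q\notin\mathcal T:\mathcal D(q)\le m-k\}$. We put
$$P_k(p)=\inf\{q\in S_k:q\ge p\}.$$
An *outcome* from $p$ is a point $\pi\in\overline{S_k}$ with $p\le\pi\le P_k(p)$.

The set $S_k$ is open in $\mathbb R^M_{\ge0}$ and contains every price whose coordinates are all large.

**Proposition 1.** Let $v$ be substitutes.

1. The discrete auction ends at the least element of $S_k\cap G$. This price is at least $P_k(p)$ and tends to $P_k(p)$ as $\epsilon\to0$.
2. The point $P_k(p)$ is an outcome.
3. Every Filippov trajectory converges to an outcome.

*Proof.* (1) Let $q\in S_k\cap G$, and suppose that the current price $x$ satisfies $x\le q$. If $x_j=q_j$, then $\mathcal D_j(x)\le\mathcal D_j(q)$, so price $j$ does not move. Otherwise $x_j+\epsilon_j\le q_j$. The auction therefore stays below $q$, and ends at the least element of $S_k\cap G$. For any $q\in S_k$ with $q\ge p$ and any small $\epsilon$, the box $[q,q+\epsilon]$ lies in $S_k$ and meets $G$. The convergence follows.

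(2) For each $j$, choose $q^j\in S_k$ with $q^j\ge p$ and $q^j_j$ close to $P_k(p)_j$. After a common small generic positive translation, their coordinatewise minimum avoids $\mathcal T$. By the substitutes condition it lies in $S_k$, and it is close to $P_k(p)$.

(3) Let $q\in S_k$ with $q\ge p$, and choose $\eta>0$ with $[q,q+\eta\mathbf 1]\subset S_k$. If $x\notin\mathcal T$, $x\le q+\eta\mathbf 1$ and $x_j\ge q_j$, then
$$\mathcal D_j(x)\le\mathcal D_j(x\vee q)\le m_j-k_j.$$
As long as $\rho_i<q_i+\eta$ for all $i$, we thus have $\dot\rho_j=0$ at almost every time when $\rho_j>q_j$. It follows that $\rho\le q$ at all times.

Being nondecreasing, $\rho$ converges to some $\pi$ with $p\le\pi\le P_k(p)$. If $\pi\notin\overline{S_k}$, then $\sum_j\dot\rho_j\ge1$ at almost all large times, which is impossible. ∎

The map $P_k$ is defined by a first-order formula in linear inequalities, so it is semilinear [14]. Thus the piecewise linearity of the limit value asserted in [1] does not require uniqueness of trajectories.

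### D. Queries

Our player is *single-minded*: a bundle is worth $\bar w$ if it contains a fixed bundle $k$, and $0$ otherwise. Any discrete play that wins a bundle containing $k$ ends in $S_k\cap G$. By Proposition 1, it is therefore optimal to bid either $k$ throughout or nothing. The *value* at an outcome $\pi$ is
$$\max\bigl(0,\ \bar w-\langle k,\pi\rangle\bigr).$$

The problem is to decide whether the value is positive. In our hard instances, all outcomes give the same answer. By Proposition 1, so does the discrete auction with small enough increments.

An algorithm knows $m,k,\bar w$ and $p$. A *value query* at $d$ returns $v(d)$. A *demand query* at $q$ returns the lexicographically smallest element of $\mathcal D(q)$. Algorithms may be adaptive and randomized, and must be correct with probability at least $2/3$. We count queries in the worst case.

**Lemma 2.** Suppose that the value is zero for $v_0$ and positive for $v_1,\dots,v_J$. Suppose also that each query is answered as under $v_0$ by all but at most $s$ of the $v_j$. Then at least $J/(3s)$ queries are needed.

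*Proof.* Run an algorithm making $T$ queries on $v_0$. For each choice of its random bits, at most $sT$ of the $v_j$ would change the run. So some $v_j$ changes the run with probability at most $sT/J$. Correctness requires this probability to be at least $1/3$. ∎

## III. Lower bound with many categories

We first make the stopping set encode a system of inequalities. We then choose a system whose solutions may lie in any of $B^n/2$ separate places.

### A. Inequalities enforced by bidders

Consider a finite system of strict inequalities $y_{j(z)}>f_z(y)$, indexed by $z$, in which each variable occurs on some left-hand side. We create one category for each variable $j$, with price $y_j$, and one for each inequality $z$, with price $q_z$. Let $R$ be an integer exceeding the absolute values of the constants $C$ and $\theta_e$ below. Put $\Omega=(0,R)^M$ and $H=3R$.

**Definition 3.** A *guard* for $z$ is a bidder whose box contains one item of category $z$, and otherwise only items of variable categories. On $\Omega\setminus\mathcal T$, it demands the item $z$ if $q_z<f_z(y)$, and does not if $q_z>f_z(y)$.

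Equality cannot occur on $\Omega\setminus\mathcal T$, since demand is locally constant there. We use three kinds of guard.

*Constant guard.* For $f_z=C>0$, the bidder values the item $z$ at $C$.

*Two-for-one guard.* For $f_z=2y_i-C$, the bidder has the valuation
$$\max\bigl((H-C)\,d_z,\ H\,\mathbb 1_{d_i=2}\bigr),\qquad d_z\in\{0,1\},\ d_i\in\{0,1,2\}.$$
Outside $\mathcal T$ it demands $0$, $e_z$ or $2e_i$, so it is substitutes by Lemma 1.

*Matroid guard.* Take *terms* $t_e=y_{i(e)}+\theta_e$ for $e\in E$, and a matroid on $E\cup\{0\}$ in which $0$ is neither a loop nor a coloop. Element $e$ stands for an item of category $i(e)$, with weight $H-\theta_e$. Element $0$ stands for the item $z$, with weight $H$. The box of the bidder has one item per element. A bundle is worth the largest weight of an independent set whose items it can provide.

At positive prices, the demand is found by the greedy algorithm, applied to weights minus prices. It depends only on the signs and the order of these numbers, so the bidder is one-for-one. On $\Omega$ all these numbers are positive, and $0$ is rejected exactly when it is spanned by the elements with $t_e<q_z$. This bidder is thus a guard for
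$$f_z(y)=\min\bigl\{t:\ \{e:t_e\le t\}\text{ spans }0\bigr\}.$$
For the uniform matroid of rank $r$, this is the $r$-th smallest term.

Let $c_j$ be the total number of items of variable category $j$ in the boxes of the guards. For each $z$, put $\beta_z=c_{j(z)}+1$ and add a *block bidder* with valuation
$$H\min\bigl(\beta_z,\ d_z+d_{j(z)}\bigr),\qquad 0\le d_z,\,d_{j(z)}\le\beta_z.$$
This bidder is one-for-one. On $\Omega\setminus\mathcal T$, it demands $\beta_z$ items of the cheaper of its two categories.

The opponent is the aggregate of the guards and the block bidders. The supplies and the player's bundle are
$$m_j=c_j+\sum_{z:\,j(z)=j}\beta_z,\qquad m_z=\beta_z+1,\qquad k_j=m_j-c_j,\qquad k_z=1.$$
Note that $k\ge\mathbf 1$ and that $k$ does not depend on $R$.

**Lemma 3.** A price in $\Omega\setminus\mathcal T$ belongs to $S_k$ if and only if $f_z(y)<q_z<y_{j(z)}$ for every $z$.

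*Proof.* The player leaves $c_j$ items of category $j$. This is enough for all the guards, but too few for one block. So no variable category is overdemanded exactly when every block bidder chooses its category $z$, that is, when $q_z<y_{j(z)}$ for all $z$. The block then uses all $\beta_z$ items of category $z$ that the player leaves. Hence $z$ is not overdemanded exactly when its guard declines it. ∎

### B. A reflected code

Fix $n\ge1$ and an even $B\ge2$. Put $Q=B^n$, $C=Q+1$ and $\lambda_i=B^{n-i}$. For real $x$, define
$$g_1(x)=x-C,\qquad g_{i+1}(x)=\min_{s\in[B-1],\ s\text{ odd}}|g_i(x)-s\lambda_i|\quad(i<n).$$
Let $\sigma(x)$ be the vector of the $N=n(B-1)$ signs
$$\sigma_{i,s}(x)=\operatorname{sgn}\bigl(g_i(x)-s\lambda_i\bigr),\qquad i\in[n],\ s\in[B-1].$$

**Lemma 4.** On each interval $I_r=(C+r,C+r+1)$, $0\le r<Q$, we have $0<g_i<Q$, and $\sigma$ is a constant $\sigma^r\in\{\pm1\}^N$. The vectors $\sigma^r$ are distinct, and consecutive ones differ in exactly one entry.

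*Proof.* We use induction on $n$, the case $n=1$ being clear. The entries with $i=1$ determine which of the $B$ intervals $(s\lambda_1,(s+1)\lambda_1)$ contains $g_1$. The map $g_1\mapsto g_2$ sends each of these isometrically onto $(0,\lambda_1)$, preserving integers. The entries with $i\ge2$ form the code for $n-1$, with $g_2$ in place of $g_1$.

This proves every claim except the last one for two unit intervals separated by a point $g_1=s\lambda_1$. Those two intervals have the same image under the fold, so their codes differ only in the entry $(1,s)$. ∎

Let $Z=\{\sigma^r:r\text{ even}\}$. It has $Q/2$ elements. By parity, any two of them differ in at least two entries.

Our variables are $x$ and $y_i^\pm$ for $i\in[n]$. Our terms are
$$t^+_{i,s}=y_i^+-s\lambda_i,\qquad t^-_{i,s}=y_i^-+s\lambda_i.$$
For $\sigma\in Z$, let $X_\sigma$ be the set of $N$ terms that contains $t^-_{i,s}$ when $\sigma_{i,s}=1$, and $t^+_{i,s}$ when $\sigma_{i,s}=-1$.

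For $A\subset Z$, we define a matroid on the $2N$ terms and the element $0$. Its independent sets are all sets of size at most $N+1$, except the sets $X_\sigma\cup\{0\}$ with $\sigma\in A$. The exchange axiom holds because no two excluded sets share $N$ elements. Let $f_A$ be the function of the corresponding guard.

For $A,A'\subset Z$, the system $\Sigma(A,A')$ is
$$y_1^+>2x-C,\qquad y_1^->C,\tag{1}$$
$$y_{i+1}^->\mu_i^{(B/2)},\qquad y_{i+1}^+>\mu_i^{(B/2+1)}\qquad(i<n),\tag{2}$$
$$x>f_A,\qquad x>f_{A'},\tag{3}$$
where $\mu_i^{(r)}$ is the $r$-th smallest of the $B$ terms $t^\pm_{i,s}$ with $s$ odd.

**Lemma 5.** Every solution of $\Sigma(A,A')$ satisfies $\sigma(x)\in A\cap A'$. Conversely, if $\sigma^r\in A\cap A'$, then every $x\in I_r$ extends to a solution with all coordinates in $(1,4Q)$.

*Proof.* If $y_i^\pm=x\pm g_i(x)$, then $t^\pm_{i,s}=x\pm(g_i(x)-s\lambda_i)$. The terms with $s$ odd are then symmetric about $x$, and the two middle ones are $x-g_{i+1}(x)$ and $x+g_{i+1}(x)$. Order statistics increase strictly when all terms do. So (1) and (2) imply, by induction on $i$,
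$$t^\pm_{i,s}>x\pm\bigl(g_i(x)-s\lambda_i\bigr)\quad\text{for all }i,s.\tag{4}$$

Hence the set $X$ of terms smaller than $x$ contains at most one term of each pair $t^\pm_{i,s}$, and $\#X\le N$. By (3), $X$ spans $0$ in both matroids. This forces $X=X_\sigma$ for some $\sigma\in A\cap A'$, and (4) then gives $\sigma(x)=\sigma$.

For the converse, take $y_i^\pm=x\pm g_i(x)+i\eta$ with $\eta>0$ small. Then (1) and (2) hold. The terms smaller than $x$ are those of $X_{\sigma^r}$, so (3) holds. Finally, $1<x\pm g_i(x)<3Q+1$. ∎

### C. Main result on queries

**Theorem 2.** Let $n\ge1$ and let $B\ge2$ be even. There is a family of auctions with $M=4n+3$ categories, at most $6B-3$ items per category, a fixed single-minded player and integer valuations of $O(n\log B)$ bits, with the following properties for every starting price $p\in(0,1]^M$.

1. The opponent is substitutes. It is the aggregate of one-for-one bidders and a single two-for-one guard.
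2. Deciding whether the value is positive requires at least $B^n/6$ value and demand queries.
3. Only two of the bidders vary in the family, and both are one-for-one. If each of them knows only its own valuation and the fixed data, deciding whether the value is positive requires $\Omega(B^n)$ bits of randomized communication between them.

*Proof.* Apply Section III-A to $\Sigma(A,A')$, with $\bar w=R=8Q\|k\|_1$. There are $2n+1$ variables and $2n+2$ inequalities. Category $y_i^\pm$ occurs in at most $B$ terms of (2) and in $2(B-1)$ terms of (3). Its supply is therefore at most $2(3B-2)+1=6B-3$. Category $x$ has supply $8$, and each category $z$ has supply at most $3B$. This proves the size bounds and property 1.

Suppose that $A\cap A'\ne\emptyset$. Take a solution from Lemma 5, choose each $q_z$ slightly below the left-hand side of its inequality, and perturb to avoid $\mathcal T$. By Lemma 3, this gives a point of $S_k$ in $(1,4Q)^M$. Every outcome then costs the player at most $4Q\|k\|_1$, so the value is at least $R/2$.

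Suppose that $A\cap A'=\emptyset$. Then $S_k\cap\Omega=\emptyset$, so every outcome has a coordinate at least $R$. Since $k\ge\mathbf 1$, the value is $0$.

Deciding whether two subsets of a $J$-element set intersect takes $\Omega(J)$ bits of communication, even with error probability $1/3$ [15]. Taking $J=Q/2$ proves property 3.

For property 2, fix $A'=Z$. Let $v_0$ be the aggregate for $A=\emptyset$, and $v_\sigma$ the aggregate for $A=\{\sigma\}$. The only difference is that one guard loses the independent set $X_\sigma\cup\{0\}$. Thus $v_\sigma\le v_0$.

For a bundle $d$, fix a division among the bidders that attains $v_0(d)$, and an optimal independent set for that guard. Both remain available for all but at most one $\sigma$. So $v_\sigma(d)=v_0(d)$ for all but at most one $\sigma$.

Now let $d$ be the answer to a demand query under $v_0$. If $v_\sigma(d)=v_0(d)$, the demand set of $v_\sigma$ contains $d$ and is contained in that of $v_0$. The answer is then unchanged. Lemma 2 applies with $J=Q/2$ and $s=1$. ∎

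Since $\#\mathcal M\le(6B)^{4n+3}$, the bound is at least $(\#\mathcal M)^{1/4-o(1)}$ when $n$ and $B$ both tend to infinity. For $B=2$, it is $2^{(M-3)/4}/6$, with at most nine items per category.

### D. Discontinuities and explicit opponents

**Corollary 3.** For one auction of Theorem 2, the limit value $p\mapsto\max(0,\bar w-\langle k,P_k(p)\rangle)$ has at least $B^n/2-1$ jumps along a segment parallel to an axis.

*Proof.* Take $A=A'=Z$. Let $p_x=t$ range over $(C,C+Q-1)$, with all other starting prices equal to $1$. By Lemmas 3 and 5, we have $P_k(p)\le4Q\mathbf 1$, so the value is positive. The same lemmas show that $P_k(p)_x=t$ for $t\in I_r$ with $r$ even, and $P_k(p)_x=C+r+1$ for $t\in I_r$ with $r$ odd. This coordinate jumps by $1$ at $t=C+r$ for every odd $r\le Q-3$. Since $P_k$ is nondecreasing and $k\ge\mathbf 1$, the value jumps there too. ∎

**Corollary 4.** Deciding whether the value is positive is NP-hard when the opponent is given as a list of substitutes bidders, each with an explicit valuation table on at most four categories.

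*Proof.* Take a 3-SAT formula in $n$ variables, and let $B=2$. Attach $t^-_{i,1}$ to the $i$-th variable and $t^+_{i,1}$ to its negation. Replace (3) by one inequality per clause, stating that $x$ exceeds the smallest term of that clause. Its guard uses a uniform matroid of rank one.

By (4), in any solution the terms smaller than $x$ form a consistent set of literals, and this set meets every clause. Conversely, the $\sigma^r$ run through all of $\{\pm1\}^n$, so a satisfying assignment gives a solution as in Lemma 5. As in Theorem 2, the value is positive exactly when the system is solvable. All the tables have polynomial size. ∎

## IV. Strictly concave valuations

Block bidders are not strictly concave, since their jump $\beta(e_i-e_j)$ passes over intermediate bundles. In this section, the jump $(K+1,-K)$, which passes over none, plays their role.

### A. Construction

Let $K$ be a positive multiple of $4$. Put $L=30K$, $\bar L=L(4K+2)$ and $\Lambda=L(2K+1)$. The functions $\Psi,\psi,\phi_j$ below vanish at $0$.

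The first bidder takes at most $2K$ items in each of categories $1$ and $2$. With $s=d_1+d_2$, its valuation is
$$u(d_1,d_2)=\Psi(s)+2K-\frac{(d_2-b_s)^2}{2K},\qquad \Psi(s)-\Psi(s-1)=L(4K+2-s),$$
where $b_s=2K$ for $s\le2K$, and $b_s=K$ for $s>2K$. The quadratic fraction lies in $[0,2K]$, so all marginal values of $u$ lie in $(L,\bar L)$.

The second bidder takes $i\le K$ items of category $1$ and $z\le K$ items of category $3$. For $0\le j\le K/4$, its valuation is $\psi(i+z)+\phi_j(z)$, where
$$\psi(s)-\psi(s-1)=2K+1-s+\bar L\,\mathbb 1_{s\le K},$$
$$\phi_0(z)-\phi_0(z-1)=K+1-z,\qquad \phi_j(z)=\phi_0(z)+\tfrac34\mathbb 1_{z=j}\quad(j\ge1).$$
Write $\phi_j(z)-\phi_j(z-1)=K+1-\tau_z$. Then $\tau_z=z$, except that $\tau_j=j-\frac34$ and $\tau_{j+1}=j+\frac74$ when $j\ge1$. So $\psi$ and $\phi_j$ are strictly increasing and strictly concave.

Let $v_j$ be the aggregate of the two bidders. The supply is $m=(3K,2K,K)$.

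**Lemma 6.** Each $v_j$ is substitutes and strictly concave.

*Proof.* Put $\delta=q_2-q_1$. The best payoff of the first bidder among bundles of total size $s$ is
$$\Psi(s)-sq_1+2K+h_s,\qquad h_s=\max_{d_2}\Bigl(-\frac{(d_2-b_s)^2}{2K}-\delta d_2\Bigr),\tag{5}$$
where $\max(0,s-2K)\le d_2\le\min(s,2K)$.

*Substitutes.* Without the quadratic term, $h_s$ would be concave in $s$. Its second differences are therefore at most $4K<L$, and (5) is strictly concave in $s$. The best payoff of the second bidder is also strictly concave in the total size, being $\psi$ plus a sup-convolution of concave sequences.

For each bidder, two bundles demanded at the same price thus differ in total size by at most one. A jump involves only two categories, so it cannot have two positive or two negative entries. Lemma 1 applies.

*Strict concavity of $u$.* Given $(d_1,d_2)$ of total size $s$, take $\delta=(b_s-d_2)/K$ and $q_1=L(4K+\frac32-s)$. Then $d_2$ is the only maximizer in $h_s$. Since $|\delta|\le2$, we have $|h_{s'}|\le6K$ for all $s'$. Moreover $\Psi(s)-sq_1$ exceeds its value at any other size by at least $L/2>12K$. So $(d_1,d_2)$ is the only demand, at a positive price with $q_1\in(L,\bar L)$.

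*Strict concavity of $v_j$.* Let $d\in\mathcal M$, and first force the second bidder to take $z=d_3$ items of category $3$. Its marginal values for category $1$ are then distinct. The first $K-z$ exceed $\bar L$, and the others lie in $(0,L)$. We choose $q_1,q_2>0$ so that the total demand in the first two categories is uniquely $(d_1,d_2)$.

- If $K-z\le d_1\le3K-z$, use the price found above for the bundle $(d_1-K+z,d_2)$.
- If $d_1<K-z$, choose $q_1>\bar L$ so that the second bidder takes $d_1$ items of category $1$. The first bidder takes none.
- If $d_1>3K-z$, choose $q_1<L$ so that the second bidder takes $d_1-2K$ items of category $1$. The first bidder takes $2K$.

In the last two cases, $q_2$ can select any $d_2$, because $u(0,\cdot)$ and $u(2K,\cdot)$ are strictly increasing and strictly concave. Finally, consider
$$F_j(z)=\phi_j(z)+\max_{0\le i\le K}\bigl(\psi(i+z)-q_1i\bigr).\tag{6}$$
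Its last term is increasing, and is a sup-convolution of concave sequences. So $F_j$ is strictly increasing and strictly concave, and some $q_3>0$ makes $z=d_3$ the only optimal choice. ∎

### B. Main result under strict concavity

We use the coordinates
$$\xi=q_1-\Lambda,\qquad t=K(q_2-q_1),\qquad\zeta=q_3-\Lambda-K-1.$$

**Lemma 7.** Let $\xi,t\in(-\frac12,K-\frac12)$. Assume that $\xi\neq t$, that $t\notin\mathbb Z+\frac12$, and that $\xi-\zeta$ differs from every $\tau_i$. Let $r$ be the integer nearest to $t$, and let $z=\#\{i\in[K]:\tau_i<\xi-\zeta\}$. Then $q\notin\mathcal T$ and
$$\mathcal D(q)=\begin{cases}(2K+1+r-z,\ K-r,\ z)&\text{if }\xi<t,\\ (K+r-z,\ 2K-r,\ z)&\text{if }\xi>t.\end{cases}$$

*Proof.* In (5) we have $|h_s|\le6K$, and $L-K>12K$. So only the sizes $2K$ and $2K+1$ can be optimal. Substituting $d_2=b_s-a$, the expression maximized in $h_s$ becomes
$$\frac{t^2-(a-t)^2}{2K}-\frac{b_st}{K}.$$
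It is largest at $a=r$, which is feasible for both sizes because $0\le r\le K-1$. The payoff of size $2K+1$ minus that of size $2K$ is then $t-\xi$. So the first bidder demands $(K+1+r,K-r)$ if $\xi<t$, and $(r,2K-r)$ if $\xi>t$.

Since $q_1\in(L,\bar L)$, the second bidder takes $K$ items in total. Moving the $i$-th of them to category $3$ changes its payoff by $\xi-\zeta-\tau_i$. It therefore demands $K-z$ items of category $1$ and $z$ of category $3$. ∎

**Theorem 5.** Let $K$ be a positive multiple of $4$, and let $M=3$ and $m=(3K,2K,K)$. For strictly concave substitutes valuations with rational values of $O(\log K)$ bits, deciding whether the value of a single-minded player is positive requires at least $K/36$ value and demand queries.

*Proof.* Take $k=(K,K,0)$, so that $m-k=(2K,K,K)$. Let $\bar w=K(2\Lambda+K-1)$, and start at $(\xi,t,\zeta)=(0,\frac14,0)$.

For $j\ge1$, consider the price $(\xi,t,\zeta)=(j-0.7,\ j-0.6,\ 0)$. It is above the starting price. In Lemma 7 it has $\xi<t$, $r=j-1$ and $z=j$, so it lies in $S_k$. Both $q_1$ and $q_2$ are at most $\Lambda+K/4$ there. Hence the value for $v_j$ is at least $K(K/2-1)>0$.

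For $v_0$, we claim that no $q\in S_k$ has $-\frac14<\xi<K-1$ and $\zeta>-\frac14$. Suppose that there is one. Since $S_k$ is open, we may assume that $\xi\notin\mathbb Z+\frac12$, $\xi-\zeta\notin\mathbb Z$ and $t\ne\xi$. Change $q_2$ to bring $t$ very close to $\xi$, on the same side. Lemma 7 applies to the new price $q'$, with $r=\lfloor\xi+\frac12\rfloor$ and $z\le\lfloor\xi+\frac14\rfloor\le r$.

- If $t<\xi$, we have raised $q_2$. Demand is nonincreasing in its own price, so $\mathcal D_2(q)\ge\mathcal D_2(q')=2K-r>K$.
- If $t>\xi$, we have lowered $q_2$. By the substitutes condition, $\mathcal D_1(q)\ge\mathcal D_1(q')=2K+1+r-z>2K$.

Both cases contradict $q\in S_k$. Every outcome therefore has $\pi_1\ge\Lambda+K-1$ and $\pi_2\ge\Lambda$, and the value for $v_0$ is $0$.

It remains to bound what a query reveals. We have $v_j(d)=v_0(d)+\frac34\mathbb 1_{d_3=j}$, so a value query detects at most one $j$.

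A demand query at $q$ can detect $j$ only if the sequence $F_0(z)-q_3z$ from (6) is within $\frac34$ of its maximum at $z=j$. This sequence has second differences at most $-1$, so such indices are consecutive. Four of them would give three successive increments in $[-\frac34,\frac34]$, with the first and last differing by at least $2$. So a demand query detects at most three indices. Lemma 2 applies with $J=K/4$ and $s=3$. ∎

### C. Non-uniqueness of solution

**Proposition 6.** For the strictly concave substitutes valuation $v_1$ and the bid $k=(K,K,0)$, two Filippov trajectories with different limits start at $(\xi,t,\zeta)=(\frac12,\frac12,0)$.

*Proof.* By Lemma 7, the prices with $\frac14<\xi<t<\frac12$ and $\zeta=0$ lie in $S_k$. So $0\in\Gamma_k$ at the starting price, and the constant path is a trajectory.

Near a price with $\frac12<\xi=t<1$ and $\zeta=0$, we have $r=z=1$. There $\gamma_k=e_1$ on the side $\xi<t$, and $\gamma_k=e_2$ on the side $\xi>t$. The velocity $(K,K+1,0)/(2K+1)$ is a convex combination of these two vectors, and it gives $\dot\xi=\dot t>0$. Following it until $\xi=\frac34$, and then following any trajectory, gives a second solution with a larger limit. ∎

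The proof of [1, Theorem 10] uses [1, Proposition 7], which states that neighboring demands differ by $\pm e_i$ or $e_i-e_j$. This restriction on jumps belongs to strong substitutes. The ordinary substitutes condition also allows the jump $(K+1,-K,0)$ used here.

## V. One-for-one substitutes

We finally show that neither query lower bound can be obtained with one-for-one bidders and data of comparable size.

**Proposition 7.** Let $v$ be one-for-one.

1. The map $P_k$ is $1$-Lipschitz for the sup-norm.
2. Suppose that the constants $a$ of Definition 1 are integers, that $v\le\bar v$ for a positive integer $\bar v$, and that $p\in\{0,\dots,\bar v\}^M$. Then $O(M^2\log(2M\bar v))$ demand queries determine $P_k(p)$.

*Proof.* (1) By Lemma 1(b), if $q\in S_k$, $\alpha\ge0$ and $q+\alpha\mathbf 1\notin\mathcal T$, then $q+\alpha\mathbf 1\in S_k$. Since $S_k$ is open, this gives $P_k(p+\alpha\mathbf 1)\le P_k(p)+\alpha\mathbf 1$. As $P_k$ is also nondecreasing, it is $1$-Lipschitz.

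(2) Consider the grid
$$G'=\prod_{j\in[M]}\Bigl(p_j+\frac{j}{M(M+1)}+\frac1M\mathbb Z_{\ge0}\Bigr).$$
The integer hyperplanes $q_i=a$ and $q_i-q_j=a$ cut the prices above $p$ into open cells. A cell is specified by the integer parts of the coordinates and the order of their fractional parts, and its infimum is its vector of integer parts. The grid $G'$ avoids the hyperplanes and meets every cell. Demand is constant on each cell, so $P_k(p)=\lfloor\hat q\rfloor$, where $\hat q$ is the least point of $S_k\cap G'$. This point exists by Proposition 1 and lies in the box $G'\cap[0,\bar v+1]^M$.

Identify $G'$ with $\mathbb Z^M_{\ge0}$, and append a coordinate of index $0$ equal to $0$. For $0\le j\le M$, define the sector
$$U_j(x)=\{y:\ x_j-y_j=\max_{0\le i\le M}(x_i-y_i)\}.$$
Given a nonempty subset $X$ of the box, choose $x\in\mathbb Z^{M+1}$ minimizing the nonnegative integer
$$\sum_{y\in X}\sum_{i=0}^M\Bigl(\max_{0\le l\le M}(x_l-y_l)-(x_i-y_i)\Bigr).$$
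By translation we may take $x_0=0$. Raising $x_j$ by one changes this sum by $(M+1)\#(X\cap U_j(x))-\#X$. So every sector contains at least $\#X/(M+1)$ points of $X$. In particular all sectors meet the box, which forces $x$ to lie in the box.

Start with $X$ equal to the whole box, and query the demand at $x$. If a category $j$ is overdemanded, delete $U_j(x)$ from $X$. By Lemma 1(b), this sector contains no point of $S_k$. Otherwise, record $x$ and delete $U_0(x)=\{y\ge x\}$. Repeat until $X$ is empty.

The point $\hat q$ can be deleted only when it is itself recorded, so it is the least recorded point. The box has at most $(M(\bar v+1))^M$ points, and each query removes a fraction at least $1/(M+1)$ of $X$. The bound follows. ∎

This bounds the number of queries, and says nothing about running time. For the auctions of Theorem 2 started at $p=\mathbf 1$, removing the two-for-one guard lowers the number of queries from $\Omega(B^n)$ to $O(n^3\log B)$.

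## VI. Conclusion

The ordinary substitutes condition reduces optimal bidding to a constant bid, but the cost of that bid can remain hard to find. Passing to continuous time removes the dependence on the increment. Yet in the worst case an algorithm must still make a number of queries that is a fixed power of the size of the valuation table, and one two-for-one bidder is enough to cause this.

Two questions remain open. For many categories and large supplies, the exponent of $\#\mathcal M$ in the query complexity lies between $1/4$ and $1$, and we have not determined it. Under strict concavity, our bound is linear in the supply, and we do not know whether an exponential bound in the number of categories holds for bounded supplies.

## References

[1] J. Zeroual, M. Akian, A. Bechler, M. Chardy and S. Gaubert, "Dynamics of multidimensional Simple Clock Auctions," arXiv:2512.10614, 2025.

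[2] P. Milgrom and B. Strulovici, "Substitute goods, auctions, and equilibrium," *J. Economic Theory*, vol. 144, pp. 212–247, 2009.

[3] E. Baldwin and P. Klemperer, "Understanding preferences: 'demand types', and the existence of equilibrium with indivisibilities," *Econometrica*, vol. 87, 2019.

[4] L. M. Ausubel, "An efficient dynamic auction for heterogeneous commodities," *American Economic Review*, vol. 96, 2006.

[5] R. Paes Leme and S. C.-W. Wong, "Computing Walrasian equilibria: fast algorithms and structural properties," *Mathematical Programming*, vol. 179, 2020.

[6] N. Nisan and I. Segal, "The communication requirements of efficient allocations and supporting prices," *J. Economic Theory*, vol. 129, 2006.

[7] K. Etessami, C. Papadimitriou, A. Rubinstein and M. Yannakakis, "Tarski's theorem, supermodular games, and the complexity of equilibria," in *Proc. ITCS*, 2020.

[8] P. M. Jensen and B. Korte, "Complexity of matroid property algorithms," *SIAM J. Computing*, vol. 11, 1982.

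[9] M. Telgarsky, "Benefits of depth in neural networks," in *Proc. COLT*, 2016.

[10] S. J. Berkowitz, "On some relationships between monotone and non-monotone circuit complexity," technical report, University of Toronto, 1982.

[11] R. A. Hearn and E. D. Demaine, "PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation," *Theoretical Computer Science*, vol. 343, 2005.

[12] X. Chen, Y. Li and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," arXiv:2403.19911, 2024.

[13] A. Comăneci and M. Joswig, "Tropical medians by transportation," arXiv:2205.00036, 2022.

[14] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[15] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM J. Discrete Mathematics*, vol. 5, 1992.
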